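# On the Gap-Free Convergence of Policy in Unregularized Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence rates of the policy in unregularized policy mirror descent (PMD) degenerate when the optimal advantage gap is small. We bound instead the total length of the policy path, under exact policy evaluation. Let $H=1/(1-\gamma)$. For every strongly convex mirror map that is continuously differentiable on the closed simplex, and for *every* sequence of step sizes, the length at each state is $O(|\mathcal S||\mathcal A|H\log 2H)$, with a constant depending only on the mirror map. This carries the strongly polynomial bound for policy iteration over to PMD, and gives gap-free finite-step convergence under trust-region and normalized step sizes. For maps that are finite but steep at the boundary, such as the negative entropy, the length can be exponential in $|\mathcal S|$ at any fixed discount, under an exponentially large constant step size. Finally, for separable strongly convex maps and step sizes whose growth factor stays below some $\kappa<1/\gamma$, we give a bound independent of $|\mathcal S|$, and hence policy convergence on countable state spaces. The threshold $1/\gamma$ cannot be increased.

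## 1 Introduction

The convergence of exact tabular PMD has been studied along several lines. One line concerns the value function. Lan [3], Xiao [2] and Johnson et al. [4] proved sublinear and linear rates that do not involve the optimal advantage gap $\Delta$.

A second line concerns the policy. Following Khodadadian et al. [5] and Li et al. [6], Lin and Zhang [1] distinguished two types of mirror maps. Maps with bounded gradient can reach an optimal policy in finitely many steps, while steep maps only approach the optimal set. Liu et al. [7] gave explicit termination times in the Euclidean case. Li and Wei [8] proved convergence to a single policy for separable maps and constant step sizes on finite MDPs. The rates and termination times in this line all depend on $\Delta$, which can be very small [1, Remark 4.2].

For policy iteration, a gap-free result exists. Ye [10] proved that it is strongly polynomial at a fixed discount, and Scherrer [11] sharpened the count to $O(|\mathcal S||\mathcal A|H\log 2H)$ iterations. Ju and Lan [12] obtained a bound of this kind for Euclidean PMD with a particular adaptive schedule that includes greedy steps. Nanda and Chen [13] did so for a greedy dual-averaging method. These arguments eliminate actions from deterministic policies. A PMD iterate, however, can keep a tiny mass on a very bad action while the value error passes through arbitrarily many scales.

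This leads us to ask how far the policy can travel in total, with no assumption on $\Delta$. We find that the two types of [1] behave very differently. Bounded gradients give a length of the same order as Scherrer's bound, whatever the step sizes, while steep maps allow exponential length (Theorem 4.3). For moderately growing step sizes and separable strongly convex maps, both types admit a bound independent of the number of states (Theorem 4.6).

## 2 Preliminaries

We write $e_a$ for a coordinate vector and $\mathrm{sp}(v)=\max_a v_a-\min_a v_a$. Inequalities between vectors are entrywise, and $x=y\pm e$ means $|x-y|\le e$.

### 2.1 Notation of MDP

An MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ has finitely many actions, costs $R_{s,a}\in[0,1]$ to be minimized, and discount $\gamma\in(0,1)$. The state space is finite unless we allow it to be countable. A policy $\pi$ assigns to each state a point $\pi_s$ of the simplex $\Delta(\mathcal A)$. With transition matrix $P(\pi)$ and cost vector $r(\pi)$, its values are
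$$V(\pi)=(I-\gamma P(\pi))^{-1}r(\pi),\qquad Q_{s,a}(\pi)=R_{s,a}+\gamma\sum_{s'}P(s'|s,a)V_{s'}(\pi).$$
There is a deterministic optimal policy $\pi^*$, with values $V^*$ and $Q^*$ [17].

The *gap* of a state-action pair is $\Delta_{s,a}=Q^*_{s,a}-V^*_s\ge0$, and $\Delta$ is the smallest positive gap. Put $\Psi_s(\pi)=\sum_a\pi_{s,a}\Delta_{s,a}$. The Bellman equations give
$$V(\pi)-V^*=(I-\gamma P(\pi))^{-1}\Psi(\pi),\qquad\text{so}\qquad \Psi_s(\pi)\le V_s(\pi)-V_s^*\le H\|\Psi(\pi)\|_\infty. \tag{1}$$

### 2.2 Policy Mirror Descent

Let $h:\Delta(\mathcal A)\to\mathbb R$ be convex, continuous, and differentiable on the relative interior. Define
$$D(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle,\qquad J(p,q)=D(p,q)+D(q,p).$$
We consider the two types of maps in [1].

* **Bounded gradient.** The map $h$ is continuously differentiable on all of $\Delta(\mathcal A)$, and the initial policy $\pi^{(0)}$ is arbitrary. We fix $G>0$ with $\mathrm{sp}(\nabla h(p)-\nabla h(q))\le G$ for all $p,q$. Then
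$$D(p,q)\le J(p,q)=\langle\nabla h(p)-\nabla h(q),p-q\rangle\le \tfrac G2\|p-q\|_1\le G. \tag{2}$$
* **Steep.** The map $h$ has no subgradient on the relative boundary, and $\pi^{(0)}$ has full support. All iterates then have full support.

Given step sizes $\eta_k>0$, PMD chooses
$$\pi_s^{(k+1)}\in\arg\min_{p\in\Delta(\mathcal A)}\big\{\eta_k\langle Q_s^k,p\rangle+D(p,\pi_s^{(k)})\big\},\qquad s\in\mathcal S,$$
where $Q^k=Q(\pi^{(k)})$. We also write
$$V^k=V(\pi^{(k)}),\qquad \varepsilon_k=\|V^k-V^*\|_\infty,\qquad B=\sup_{s,a}D(e_a,\pi_s^{(0)}).$$
The optimality condition of the update is
$$\big\langle\eta_kQ_s^k+\nabla h(\pi_s^{(k+1)})-\nabla h(\pi_s^{(k)}),\,p-\pi_s^{(k+1)}\big\rangle\ge0\qquad\forall p\in\Delta(\mathcal A), \tag{3}$$
or equivalently
$$\eta_k\langle Q_s^k,\pi_s^{(k+1)}-p\rangle\le D(p,\pi_s^{(k)})-D(p,\pi_s^{(k+1)})-D(\pi_s^{(k+1)},\pi_s^{(k)}). \tag{4}$$

## 3 Scale-by-Scale Convergence of Value Function

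The first proposition collects standard facts [2, 3]. It also holds for countable $\mathcal S$.

**Proposition 1.** For both types of maps,
$$V_s^{k+1}\le\langle Q_s^k,\pi_s^{(k+1)}\rangle\le V_s^k-\frac{1}{\eta_k}J(\pi_s^{(k+1)},\pi_s^{(k)}). \tag{5}$$
In particular $V^k$, $Q^k$ and $\varepsilon_k$ are nonincreasing. For every policy $z$, every $s$ and all $k\le l$,
$$\sum_{i=k}^{l}\eta_i\Big[V^{i+1}-V(z)-\gamma P(z)\big(V^i-V(z)\big)\Big]_s\le D(z_s,\pi_s^{(k)}). \tag{6}$$

*Proof.* The second inequality in (5) is (4) with $p=\pi_s^{(k)}$. It shows that the Bellman operator of $\pi^{(k+1)}$ does not increase $V^k$. Iterating this monotone operator gives the first inequality.

For (6), take $p=z_s$ in (4), use (5) and the identity $\langle Q_s^i,z_s\rangle=[V(z)+\gamma P(z)(V^i-V(z))]_s$, and sum over $i$. $\square$

We next bound the total step size spent while the error stays at one scale. For $E>0$ let
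$$I_E=\{k:\ E/2<\varepsilon_k\le E\}.$$
This is a set of consecutive integers, possibly empty or infinite.

**Proposition 2.** Let $h$ have bounded gradient. After at most $3H$ indices are removed from $I_E$, the remaining step sizes sum to at most $12GH^2/E$.

*Proof.* Cut $I_E$ into consecutive blocks, closing a block as soon as its step sizes sum to at least $4GH/E$. Only the last block can remain unclosed.

Let $\{k,\dots,l\}$ be a closed block with step sum $\tau$. By (6) with $z=\pi^*$, together with (2) and monotonicity, $\tau\varepsilon_{l+1}\le\gamma\tau\varepsilon_k+G$. Hence
$$\varepsilon_{l+1}\le\varepsilon_k-\frac{\varepsilon_k}{H}+\frac{E}{4H}<\varepsilon_k-\frac{E}{4H}.$$
Every block starts in $I_E$, so there are fewer than $2H+1\le3H$ blocks. Remove the last index of each closed block. What remains of each block has step sum at most $4GH/E$. $\square$

The number of scales is not bounded in terms of $|\mathcal S|$, $|\mathcal A|$ and $H$, so Proposition 2 is not enough. The key point is that between two consecutive gaps, the step size spent at scale $E$ no longer grows as $E$ decreases.

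**Proposition 3.** Let $h$ have bounded gradient. Suppose that $g'>g\ge0$ and that no gap lies in $(g,g')$. Put
$$I=\{k:\ 2Hg<\varepsilon_k\le g'/2\},\qquad I'=\{k\in I:\ \eta_k\le 2G/g'\}.$$
Then $I\setminus I'$ is empty or consists of the last index of $I$, and
$$\sum_{k\in I'\cap I_E}\eta_k\le\frac{12GH}{g'}\qquad\text{for every }E>0.$$

*Proof.* Let $k\in I\setminus I'$. At a state $s$, let $a$ be in the support of $\pi_s^{(k+1)}$ and let $b$ be optimal. Applying (3) in the feasible direction $e_b-e_a$ gives $\eta_k(Q^k_{s,a}-Q^k_{s,b})\le G$. Therefore
$$\Delta_{s,a}\le Q^k_{s,a}-Q^k_{s,b}+\varepsilon_k\le G/\eta_k+\varepsilon_k<g',$$
so $\Delta_{s,a}\le g$. By (1), $\varepsilon_{k+1}\le Hg$, and $k$ is the last index of $I$.

It follows that $I'\cap I_E$ consists of consecutive integers. Let $k$ be its first element and $l$ any of its elements. We apply (6) with a comparison policy close to the current one. Obtain $z$ from $\pi^{(k)}$ by moving, at each state, all the mass of actions with gap at least $g'$ to an optimal action. By (1), the mass moved at each state is at most $E/g'$. So (2) and (1) give
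$$D(z_s,\pi_s^{(k)})\le GE/g',\qquad \|V(z)-V^*\|_\infty\le Hg.$$
Since the step sizes in $I'$ are at most $2G/g'$, we also have $\sum_{i=k}^l\eta_i(V_s^i-V_s^{i+1})\le2GE/g'$. Adding this to (6) yields
$$(I-\gamma P(z))\sum_{i=k}^l\eta_i\big(V^i-V(z)\big)\le\frac{3GE}{g'}\mathbf 1 .$$
The inverse of the matrix on the left is nonnegative with row sums $H$. Thus every entry of the sum is at most $3GHE/g'$.

Choose $s$ with $V_s^l-V_s^*=\varepsilon_l$. For $k\le i\le l$,
$$V_s^i-V_s(z)\ge\varepsilon_l-Hg>\varepsilon_l/2>E/4 .$$
Hence $\sum_{i=k}^l\eta_i\le12GH/g'$, and $l$ was arbitrary. $\square$

## 4 Gap-Free Convergence of Policy

**Definition 4.1.** The *length* of the policy path at state $s$ is
$$L_s=\sum_{k\ge0}\|\pi_s^{(k+1)}-\pi_s^{(k)}\|_1 .$$
For a fixed distribution $\rho$ on $\mathcal S$, the *Bregman movement* at step $k$ is
$$\ell_k=\Big(\sum_s\rho_sJ(\pi_s^{(k+1)},\pi_s^{(k)})\Big)^{1/2}.$$
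Let $N\le|\mathcal S|(|\mathcal A|-1)$ be the number of distinct positive gaps, and put $\Lambda=NH\log_2(16H)$.

**Remark 4.2.** A fixed schedule admits no gap-free *rate* for the policy. In a two-armed bandit, Euclidean PMD is still almost uniform after $k$ steps if $\Delta\sum_{i<k}\eta_i$ is small. A length bound controls how much the policy changes without saying when. For every $r>0$, it cuts the whole run into at most $1+L_s/r$ time intervals, on each of which $\pi_s^{(k)}$ varies by at most $r$.

**Theorem 4.3.**

1. Suppose $h$ has bounded gradient. For every finite MDP, every initial policy, every $\rho$ and every sequence of positive step sizes,
$$\sum_{k\ge0}\ell_k\le8\sqrt G\,\Lambda,\qquad\qquad\sum_{k\ge0}\min\Big\{1,\frac{\eta_k\varepsilon_k}{GH}\Big\}\le15\Lambda .$$
In particular, if $h$ is $\mu$-strongly convex for a norm $\|\cdot\|$, then at every state
$$\sum_{k\ge0}\|\pi_s^{(k+1)}-\pi_s^{(k)}\|\le8\sqrt{G/\mu}\;|\mathcal S|(|\mathcal A|-1)\,H\log_2(16H).$$

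2. For every $\gamma\in(0,1)$, $|\mathcal A|\ge2$ and $n\ge3$, there is an MDP with $2n+3$ states that has the following property. For every steep $h$, PMD started from the uniform policy with any constant step size $\eta\ge6B(4/\gamma)^n$ has $L_s\ge2^{n-3}$ at some state.

*Proof of part 1.* Write $m_k=\min\{1,\eta_k\varepsilon_k/(GH)\}$. By (2), $\ell_k\le\sqrt G$. By (5), $\ell_k^2\le\eta_k\langle\rho,V^k-V^{k+1}\rangle$. So for any set $C$ of indices on which $\varepsilon_k\le E$, the Cauchy–Schwarz inequality gives
$$\sum_{k\in C}\ell_k\le\Big(E\sum_{k\in C}\eta_k\Big)^{1/2},\qquad\text{and also}\qquad\sum_{k\in C}m_k\le\frac{E}{GH}\sum_{k\in C}\eta_k. \tag{7}$$
Indices with $\varepsilon_k=0$ contribute nothing to either sum, so we may assume $N\ge1$.

Let $g_1>\dots>g_N$ be the distinct positive gaps and put $g_{N+1}=0$. By (1), $\varepsilon_k\le Hg_1$. Thus every positive $\varepsilon_k$ lies, for some $i\le N$, in one of the ranges
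$$(g_i/2,\;2Hg_i]\qquad\text{or}\qquad(2Hg_{i+1},\;g_i/2].$$

The first range is covered by at most $\log_2(8H)$ intervals $(E/2,E]$. For each of them, Proposition 2 and (7) give
$$\sum_{k\in I_E}\ell_k\le3H\sqrt G+\sqrt{12G}\,H\le7H\sqrt G,\qquad\sum_{k\in I_E}m_k\le3H+12H=15H .$$

The indices in the second range form the set $I$ of Proposition 3, with $g'=g_i$ and $g=g_{i+1}$. Apply (7) to $I'\cap I_E$ for $E=2^{-j}g_i$, $j\ge1$, and add the possible last index. We obtain
$$\sum_{k\in I}\ell_k\le\sqrt G+\sqrt{12GH}\sum_{j\ge1}2^{-j/2}\le10H\sqrt G,\qquad\sum_{k\in I}m_k\le1+12\sum_{j\ge1}2^{-j}=13 .$$

Now sum over $i$, using $7\log_2(8H)+10\le8\log_2(16H)$ and $15H\log_2(8H)+13\le15H\log_2(16H)$. For the last claim, take $\rho=e_s$ and use $J(p,q)\ge\mu\|p-q\|^2$. $\square$

*Proof of part 2.* We make the averaged action values follow an iterate of the tent map $f(x)=2|x|-1$.

*The MDP.* Put
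$$\lambda=\frac4\gamma,\qquad K=\lceil10\lambda^{n-1}\rceil,\qquad w_j=\frac{\gamma}{2K}\lambda^{1-j},\qquad c_0=(K-1)w_1,\qquad c_j=w_{j+1}\quad(j\ge1).$$
The assumption on $\eta$ gives $B/\eta\le w_1$. The states are $s_0,\dots,s_n$, $t_0,\dots,t_n$ and a cost-free absorbing state.

* At $s_0$, action 1 costs $1$ and action 2 costs $0$. Both lead to the absorbing state.
* At $s_{j+1}$, action 1 costs $0$ and leads to $t_j$, while action 2 costs $c_j$ and leads to $s_j$.
* All further actions of $s_j$, and all actions of $t_j$, have the average cost and the average transition law of actions 1 and 2 of $s_j$.

For any policy let $d_j=Q_{s_j,1}-Q_{s_j,2}$. Then
$$V_{t_j}=\tfrac12(Q_{s_j,1}+Q_{s_j,2}),\qquad d_0=1,\qquad d_{j+1}=\gamma(V_{t_j}-V_{s_j})-c_j. \tag{8}$$
For the uniform policy this gives $d^0_{j+1}=-c_j$. For an optimal policy $V_{t_j}-V_{s_j}=|d_j|/2$, so by induction $d_j=w_j$ for $j\ge1$. Hence the gaps at $s_j$ are at most $w_j$ for $j\ge1$, and the gaps at $t_j$ vanish.

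At $s_0$, (4) with $p=e_2$ gives $\Psi_{s_0}(\pi^{(1)})\le B/\eta\le w_1$. No transient state is visited twice, so (1) yields
$$\varepsilon_1\le w_1+\sum_{j\ge1}w_j\le3w_1. \tag{9}$$

*A recursion for cumulative values.* Fix $s=s_j$ and put $Z^k=\sum_{i<k}Q_s^i$. Define
$$F(Z)=\min_p\big\{\langle Z,p\rangle+D(p,\pi_s^{(0)})/\eta\big\},\qquad\text{so that}\qquad\min Z\le F(Z)\le\min Z+w_1. \tag{10}$$
Because $h$ is steep, the iterates are interior, and the first vector in (3) is a multiple of $\mathbf 1$. Summing these relations shows that $\pi_s^{(k)}$ attains $F(Z^k)$. Together with (5), this gives
$$V_s^{i+1}\le\langle Q_s^i,\pi_s^{(i+1)}\rangle\le F(Z^{i+1})-F(Z^i)\le\langle Q_s^i,\pi_s^{(i)}\rangle=V_s^i .$$
Sum over $1\le i<k$ and use (9) and (10):
$$\sum_{i=1}^{k-1}V_s^i=\min Z^k-\min Z^1\pm4w_1 .$$
Let $y_j^k=\sum_{i<k}d_j^i$. We have $V_s^0=\min Z^1+|d_j^0|/2$ and $\sum_{i<k}V^i_{t_j}=\min Z^k+|y_j^k|/2$. Summing (8) therefore gives, for $k\ge1$,
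$$y_{j+1}^k=\tfrac\gamma2\big(|y_j^k|-|d_j^0|\big)-kc_j\pm4w_1. \tag{11}$$

*The tent map.* Let $2K\le k\le4K$ and $x_j=y_j^k/w_j$ for $j\ge1$. Since $y_0^k=k$, (11) gives
$$x_1=k-K\pm4,\qquad x_2=k-4K\pm(10+4\lambda),\qquad x_{j+1}=2|x_j|-k\pm(2+4\lambda^j)\quad(j\ge2).$$
As $\lambda>4$, we have $10+4\lambda\le9\lambda$, and $18\lambda^{j-1}+2+4\lambda^j\le9\lambda^j$ for $j\ge2$. Writing $f^m$ for the $m$-th iterate, induction gives $x_j=kf^{j-2}(1-4K/k)\pm9\lambda^{j-1}$. In particular,
$$x_n/k=f^{n-2}(1-4K/k)\pm0.45 .$$

The function $f^{n-2}$ is $2^{n-2}$-Lipschitz. It takes the values $1$ and $-1$ alternately at the $2^{n-3}+1$ multiples of $2^{3-n}$ in $[-1,0]$. As $k$ runs from $2K$ to $4K$, the argument $1-4K/k$ increases from $-1$ to $0$ in steps of at most $1/K$, and $2^{n-2}/K\le0.05$. So there are $2^{n-3}+1$ increasing times at which $x_n\ge K$ and $x_n\le-K$ alternately.

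At these times $|y_n^k|\ge Kw_n\ge10w_1$. At state $s_n$, one of the first two entries of $Z^k$ is then smaller than every other entry by at least $5w_1$. By (10), $\langle Z^k,\pi_{s_n}^{(k)}\rangle\le\min Z^k+w_1$, so that action has probability at least $4/5$. The favored action changes $2^{n-3}$ times, and each change adds at least $6/5$ to $L_{s_n}$. $\square$

**Remark 4.4.** We record where the ideas come from.

* Charging $O(\log 2H)$ scales to each gap follows Ye [10] and Scherrer [11]. Treating the scales between gaps separately is reminiscent of the central path analysis of Vavasis and Ye [14]. The Cauchy–Schwarz step (7) is customary in path length estimates for gradient methods; see [16] for that subject. The new ingredient in part 1 is Proposition 3.
* The MDP in part 2 is in the style of Melekopoglou and Condon [15], and iterated tent maps are a familiar source of exponentially many oscillations [18]. The description of steep PMD through cumulative action values is standard; see [13].

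Part 1 puts no condition on the step sizes, so it covers all adaptive rules. This gives a gap-free form of the finite-step convergence in [1]. Let $b_k=\max_{s,a}(V_s^k-Q^k_{s,a})$ be the Bellman residual. It is known to the algorithm and vanishes exactly when $\pi^{(k)}$ is optimal.

**Corollary 4.5.** Let $h$ have bounded gradient and let $0<r\le1$. Suppose that at every non-optimal iterate
$$\ell_k\ge r\sqrt G\qquad\text{or}\qquad\eta_k\ge rGH/b_k .$$
Then $\pi^{(k)}$ is optimal for all $k\ge23\Lambda/r$.

*Proof.* Since $Q^k_{s,a}\ge V_s^*$, we have $b_k\le\varepsilon_k$. By Theorem 4.3, the first alternative occurs at most $8\Lambda/r$ times and the second at most $15\Lambda/r$ times. Optimality persists by (5). $\square$

The factor $N$ in Theorem 4.3 cannot be dropped, as Section 4.1 shows. For separable strongly convex maps of either type, it disappears when the step sizes do not grow too fast.

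**Theorem 4.6.** Let $\mathcal S$ be finite or countable, and let $B<\infty$. Let $h(p)=\sum_a\psi(p_a)$, where $\psi$ is continuous and $\mu$-strongly convex on $[0,1]$ and differentiable on $(0,1]$. Suppose that $\eta_{k+1}\le\kappa\eta_k$ for all $k$, where $\kappa<1/\gamma$. Then at every state
$$L_s\le2|\mathcal A|+\frac{2|\mathcal A|^2X}{\mu},\qquad\text{where}\quad X=\frac{\eta_0H+\kappa B}{1-\gamma\kappa}.$$
For the KL divergence, $L_s\le2X$. In particular $\pi_s^{(k)}$ converges at every state, and the limit policy is optimal if $\sum_k\eta_k=\infty$.

*Proof.* Let $X^l=\sum_{k<l}\eta_k(V^k-V^*)$. By (6) with $z=\pi^*$,
$$\|X^{l+1}\|_\infty\le\eta_0H+\kappa\Big\|\sum_{k<l}\eta_k(V^{k+1}-V^*)\Big\|_\infty\le\eta_0H+\kappa B+\gamma\kappa\|X^l\|_\infty. \tag{12}$$
Hence $\sum_k\eta_k(V_s^k-V_s^*)\le X$ at every state. Fix $s$ and put $\xi_a^k=Q^k_{s,a}-Q^*_{s,a}\ge0$. Averaging over the next state gives $\sum_k\eta_k\xi_a^k\le X$ for each action $a$.

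Number the actions $1,\dots,m$ in nondecreasing order of $\Delta_{s,a}$, and let $\Phi(p)=\sum_aa\,p_a$ be the expected rank. Write $p=\pi_s^{(k)}$ and $p'=\pi_s^{(k+1)}$. By (3) there is a number $\nu$ such that
$$\psi'(p'_a)-\psi'(p_a)+\eta_k(\Delta_{s,a}+\xi_a^k)\ge\nu,\qquad\text{with equality if }p'_a>0 .$$
Let $j$ be the number of actions with $\eta_k\Delta_{s,a}\le\nu$. For $a>j$, the equality case rules out $p'_a>p_a$. For $a\le j$, the inequality and strong convexity give $p_a-p'_a\le\eta_k\xi_a^k/\mu$. Therefore
$$\Phi(p)-\Phi(p')=\sum_a\big(j+\tfrac12-a\big)(p'_a-p_a)\ge\tfrac12\|p'-p\|_1-\frac2\mu\sum_a\big(m+\tfrac12-a\big)\eta_k\xi_a^k .$$
Sum over $k$, using $1\le\Phi\le m$ and $\sum_a(m+\frac12-a)=m^2/2$. This proves the first bound.

For the KL divergence, $p'_a=p_ae^{-\eta_kQ^k_{s,a}}/\sum_bp_be^{-\eta_kQ^k_{s,b}}$. Jensen's inequality and $Q^k_{s,a}\ge V_s^*$ give $p_a\ge p'_ae^{-\eta_k(V_s^k-V_s^*)}$. Thus $\|p'-p\|_1\le2\eta_k(V_s^k-V_s^*)$, and $L_s\le2X$.

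Finally, if $\sum_k\eta_k=\infty$, the nonincreasing sequence $V_s^k-V_s^*$ must tend to $0$. By (1), the limit policy has $\Psi=0$ and is optimal. $\square$

**Remark 4.7.** Li and Wei [8] also derive policy convergence from summable value errors. They use the sup norm and verify summability through $\Delta$. Working state by state removes the gap and bounds the length as well. Some assumption on $h$ is needed, since a non-separable Legendre map can fail to converge even on a bandit [9].

**Proposition 4.** Let $|\mathcal A|=2$, let $h$ be of either type, and let $\kappa>1/\gamma$. For every sufficiently large $\eta_0$, there is a countable MDP on which PMD with $\eta_k=\eta_0\kappa^k$, started from the uniform policy, fails to converge at some state.

*Proof.* As in [4], we use a chain that corrects one state per iteration. Choose $\theta\in(1/\kappa,\gamma)$ and put
$$\alpha=\gamma/\theta>1,\qquad\beta=\frac{1+\alpha}{2\alpha}<1,\qquad c_j=\theta^j/2 .$$
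At $u_0$ the two actions cost $1$ and $0$, and both lead to a cost-free absorbing state. At $u_j$ for $j\ge1$, *exit* costs $c_j$ and leads to the absorbing state, while *continue* costs $0$ and leads to $u_{j-1}$. Then $V^*=0$ and $V^k_{u_j}\le\gamma^j$.

We claim that $V^j_{u_j}\ge\beta c_j$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then by monotonicity, at all times $k<j$ the action value of *continue* at $u_j$ exceeds that of *exit* by at least $\gamma\beta c_{j-1}-c_j=(\alpha-1)c_j/2$. Sum (4) over $k<j$ with $p=e_{\mathrm{exit}}$. All terms on the left are nonnegative, so
$$\pi^{(j)}_{u_j,\mathrm{continue}}\le\frac{2B}{(\alpha-1)\eta_{j-1}c_j}\le\frac{4B\kappa}{(\alpha-1)\eta_0}\le1-\beta$$
for large $\eta_0$. This proves the claim, and hence $\eta_jV^j_{u_j}\to\infty$.

On the other hand, each $X_j=\sum_k\eta_kV^k_{u_j}$ is finite. Indeed, the argument for (12), applied at $u_j$, gives $X_j\le\eta_0+\kappa B+\gamma\kappa X_{j-1}$, with $X_{-1}=0$.

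Put $\omega_i=2^{-\lceil i/2\rceil}$. Choose $j_1<j_2<\cdots$ successively so that
$$\gamma\omega_i\eta_{j_i}V^{j_i}_{u_{j_i}}\ge10\Big(B+1+\sum_{l<i}X_{j_l}\Big),\qquad\gamma^{j_{i+1}}\sum_{k\le j_i}\eta_k\le1 .$$
Add a state $o$ with two cost-free actions. Action 1 leads to $u_{j_i}$ with probability $\omega_i$ for odd $i$, and action 2 does the same for even $i$. No transition enters $o$, so the iterates on the chain are unchanged.

Fix $i$. Let $a$ be the action that can lead to $u_{j_i}$, and let $b$ be the other action. Summing (4) at $o$ with $p=e_b$ gives
$$\eta_{j_i}Q^{j_i}_{o,a}\,\pi^{(j_i+1)}_{o,a}\le B+\sum_{k\le j_i}\eta_kQ^k_{o,b}\le B+1+\sum_{l<i}X_{j_l}.$$
So $\pi^{(j_i+1)}_{o,a}\le1/10$. Since $a$ alternates with $i$, the policy at $o$ does not converge. $\square$

We do not settle the boundary case $\kappa=1/\gamma$.

### 4.1 The Case of Euclidean Distance

For $h(p)=\frac12\|p\|_2^2$ we have $G=2$ and $J(p,q)=\|p-q\|_2^2$. For all step sizes, Theorem 4.3 gives
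$$\sum_{k\ge0}\|\pi_s^{(k+1)}-\pi_s^{(k)}\|_2\le12\,NH\log_2(16H).$$
Corollary 4.5 applies to two natural step size rules.

* **Trust region.** Increase $\eta_k$ until $\sum_s\rho_sD(\pi_s^{(k+1)},\pi_s^{(k)})$ reaches $r^2$ or $\eta_k$ reaches $2rH/b_k$. The iterate is optimal after at most $23\Lambda/r$ steps.
* **Normalized steps.** Take any $\eta_k\ge2/b_k$. With $r=1/H$, the iterate is optimal after at most $23H\Lambda$ steps.

Neither rule inserts a policy iteration step or rounds the iterate to a greedy policy.

The linear dependence on $N$ is necessary. Cut the chain of Proposition 4 at $u_n$, with $n$ even and any $\theta\in(0,\gamma)$. Let action 1 at $o$ lead uniformly to $u_1,u_3,\dots,u_{n-1}$, and action 2 uniformly to $u_2,u_4,\dots,u_n$. Here $N=n+1$.

With two actions, the update is greedy whenever the action values differ by at least $2/\eta$. Take a large constant $\eta$ and start from the uniform policy. Since $V^0_{u_j}\ge c_j$, every $u_j$ with $j\ge1$ first moves to *exit*. By induction, for $k\ge1$ we have $V^k_{u_j}=c_j$ if $j\ge k$, and $V^k_{u_j}=0$ otherwise. Thus
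$$Q^k_{o,1}-Q^k_{o,2}=\frac{2\gamma}{n}\sum_{j=k}^n(-1)^{j+1}c_j$$
has sign $(-1)^{k+1}$ for $1\le k\le n$. The Euclidean length at $o$ is therefore at least $\sqrt2\,(N-2)$.

### 4.2 Consequences for Common Divergences

We take the uniform initial policy.

1. **KL divergence (natural policy gradient).** The map is steep and $B=\ln|\mathcal A|$.
   * For a constant step size $\eta$, Theorem 4.6 gives $L_s\le2H(\eta H+\ln|\mathcal A|)$ on every finite or countable MDP.
   * By Theorem 4.3, the dependence on $\eta$ cannot be replaced by any polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$ and $\log\eta$.
   * The exponential schedule of [1, 2], with ratio $\vartheta/(\vartheta-1)$, is covered by Theorem 4.6 whenever $\vartheta>H$.

2. **Tsallis divergence**, $h(p)=(\sum_ap_a^q-1)/(q-1)$.
   * For $q>1$ the gradient is bounded, with $G=2q/(q-1)$.
   * For $0<q<1$ the map is steep.
   * For $0<q\le2$, $q\ne1$, Theorem 4.6 applies with $\mu=q$.

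| Bregman divergence | Arbitrary step sizes | Fixed $\eta_0$, growth factor at most $\kappa<1/\gamma$ |
|---|---|---|
| Euclidean; Tsallis with $1<q\le2$ | Euclidean length $O(\Lambda)$ | bound independent of the number of states |
| Tsallis with $q>2$ | total Bregman movement $O(\Lambda)$ | not covered by Theorem 4.6 |
| KL; Tsallis with $0<q<1$ | length can be exponential in the number of states | bound independent of the number of states |

Table 1: Length of the policy path. No upper bound depends on the size of the gaps.
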